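# The Optimal Trade-Off Between Time and Messages in Parallel Ranking and Selection of Normal Means

Claude

*Autonomous unpublished manuscript*

**Abstract.** Parallel ranking-and-selection procedures pass their results through a master processor, which can become the bottleneck. We determine how quickly $m$ workers can select a good alternative when the master reads only $M$ messages on average. We assume independent normal outputs with a known common variance $\sigma^2$, replication times of at most one unit, and reliable workers that share an exact clock and hear the master's broadcasts at no cost. Messages may have any length. For $k$ alternatives, tolerance $\delta\le\sigma$, error probability $\alpha\le0.1$ and $M\ge100$, the least completion time is

$$\frac{\sigma^2}{\delta^2}\left[\frac Hm+\frac{y(1+y)}{y+\log(e+m/M)}\right],\qquad H=k\log\frac1\alpha,\quad y=\log\Big(1+\frac HM\Big),$$

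up to absolute constant factors and an additive $O(\log k)$. The upper bound comes from a procedure whose workers time their messages so that only extreme results arrive. The lower bound covers all adaptive procedures, including those that draw conclusions from silence. We also find the exact leading constant when $M<k\le m$ are powers of $k\to\infty$ and $\delta/\sigma\to0$. Finally, for $m\ge\log(1/\alpha)$, we show that adapting to an unknown gap with linear speedup requires a number of messages per worker that is logarithmic in the range of gaps.

*Keywords:* ranking and selection; parallel computing; communication complexity; minimax lower bounds.

## 1. Introduction

Many design problems reduce to choosing among finitely many alternatives whose mean performance must be estimated by simulation. Examples are staffing plans for a hospital ward and layouts for a warehouse. A ranking-and-selection (R&S) procedure chooses an alternative and guarantees, with a stated probability, that its mean is close to the best. Large problems of this kind are now solved on many processors.

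Luo et al. (2015) developed fully sequential procedures for this setting. In their design, workers generate replications and a master makes the comparisons, so the master reads one message per replication. On their buffer allocation problem, 48 workers gave about an eleven-fold speedup, which they described by Amdahl's law. They noted that the master may become a bottleneck and left that problem for future work.

Later procedures lighten the master's load. Ni et al. (2017) send results in batches and distribute the screening. Pei et al. (2024) replace pairwise comparisons by comparisons with a standard. Zhong and Hong (2022) let each processor run its own tournament and report at the end. These designs do not tell us how much communication is necessary. *We seek the shortest time that any valid procedure can achieve with a given number of workers and a given number of messages.*

It is tempting to argue that $M$ messages can deliver the work of only $M$ workers, so that the speedup is at most $M$. This argument fails because of the phenomenon at the center of Luo et al. (2015): results can arrive in an order that depends on their values. When this happens by accident, it causes bias. When it is arranged deliberately, the first few messages summarize the work of everyone, because each silent worker is known to hold a less extreme result. We show how much can be gained in this way and that, up to constant factors, no other use of messages gains more.

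Three lines of earlier work are relevant. The first concerns sample complexity. On one processor, the worst-case number of replications has order $k\sigma^2\delta^{-2}\log(1/\alpha)$; see Even-Dar et al. (2006), Mannor and Tsitsiklis (2004) and, for constants, Hassidim et al. (2020). We use the median elimination idea of Even-Dar et al., the guess-and-verify idea of Karnin (2016), and the usual change of measure (Kaufmann et al. 2016).

The second concerns distributed learning. Hillel et al. (2013), Tao et al. (2019) and Thananjeyan et al. (2021) study the number of rounds needed for best-arm identification. Karpov and Zhang (2023) study the communication needed for nearly linear speedup, up to logarithmic factors. These are the closest results to ours. Shamir (2014) and Braverman et al. (2016) prove lower bounds in terms of transmitted bits. Such bounds do not apply directly here, since our messages and their sending times are real numbers. We do use the standard fact that communication leaves independent inputs conditionally independent (Bar-Yossef et al. 2004).

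The third concerns sensor networks and group decisions. Sending only informative observations is due to Rago et al. (1996), and sending them in order of informativeness to Blum and Sadler (2008). Karamched et al. (2020) show that the first of many sequential deciders is logarithmically faster than a single one. We claim none of these devices as new.

This paper makes three contributions, all within the model of §2. First, we determine the trade-off among time, workers, messages, alternatives and confidence. To our knowledge, no matching bounds of this kind were known. Second, we prove an information inequality that charges a procedure only for the workers that speak and has no factor depending on $k$. It is accurate enough to give an exact constant. Third, we quantify the extra communication needed to be fully sequential, that is, to stop early when the best alternative has a clear lead.

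Section 2 gives the model and the results. Section 3 presents the procedure, and §4 proves the lower bound. Section 5 treats the exact constant and fully sequential procedures, and §6 concludes.

## 2. The Trade-Off Between Time and Messages

### 2.1. The Master/Worker Model

There are $k\ge2$ alternatives and $m\ge1$ workers. A replication of alternative $i$ returns an $N(\mu_i,\sigma^2)$ output. All outputs are independent, and $\sigma$ is known. A worker runs one replication at a time. Each replication takes at most one unit of time, and its duration may depend on its output.

Workers share an exact clock, may wait, and never fail. At any time, a worker may send a message with arbitrary content. The message, its sender and its time immediately become known to the master and to all workers. Equivalently, the master may broadcast without charge.

Procedures may be randomized. Between messages, each worker decides what to simulate, and when and what to send, from its own past outputs and the earlier messages. The earliest sender is heard, with ties broken by index, and then all workers may revise their plans. The number of messages is almost surely finite. The master selects an alternative on the basis of the messages.

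An alternative is *good* if its mean is at least $\max_i\mu_i-\delta$. A procedure is *valid* if it selects a good alternative with probability at least $1-\alpha$, whatever the means and replication times. Let $T^*(k,m,M,\delta,\alpha)$ be the infimum of the times $T$ for which some valid procedure always finishes by $T$ and, on every instance, sends at most $M$ messages in expectation.

Throughout, $0<\alpha\le0.1$, $L=\log(1/\alpha)$ and $H=kL$. We write $a\lesssim b$ if $a\le Cb$ for an absolute constant $C$. The standard normal distribution function is $\Phi$, and $\bar\Phi=1-\Phi$.

### 2.2. Main Results

For $y>0$ and $\ell\ge1$, define

$$g(y,\ell)=\frac{y(1+y)}{y+\ell},\qquad 
\tau=\frac Hm+g\Big(\log\Big(1+\frac HM\Big),\ \log\Big(e+\frac mM\Big)\Big).$$

The function $g$ increases in $y$ and decreases in $\ell$. It also satisfies

$$g(y,\ell)\le y,\qquad b\,g(y,\ell)\le g(by,\ell)\le b^2g(y,\ell)\quad\text{for } b\ge1.\tag{1}$$

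**Theorem 1.** *In the model of §2.1, for all $k\ge2$, $m\ge1$, $M\ge100$, $\delta\le\sigma$ and $\alpha\le0.1$,*

$$\frac{\sigma^2}{\delta^2}\,\tau\ \lesssim\ T^*\ \lesssim\ \frac{\sigma^2}{\delta^2}\,\tau+\log k .$$

*The lower bound holds for all $M>0$ and $\delta>0$.*

The term $\log k$ arises because each of $O(\log k)$ rounds takes at least one unit of time. It is negligible as $\delta\to0$, the regime used by Luo et al. (2015), and we ignore it in Remarks 1 and 2. Table 1 evaluates $\tau$. One processor needs time of order $H\sigma^2/\delta^2$, so the best speedup has order $H/\tau$.

**Table 1.** Order of the optimal time, in units of $\sigma^2/\delta^2$.

| Regime | Order of $\tau$ |
|---|---|
| $M\ge m$ | $H/m$ |
| $H\le M\le m$ | $H/[M\log(e+m/M)]$ |
| $M\le H\le m$ | $\log^2(1+H/M)/\log(e+m/M)$ |
| $M\le m\le H$ | $H/m+\log(1+H/M)$ |

**Remark 1.** Linear speedup means that $\tau$ has order $H/m$. By the last row, 100 messages *in total* suffice for it when $m\lesssim H/\log H$. When $m\ge H$, order $m$ messages are necessary and sufficient. Indeed, in the middle two rows, $\tau m/H\gtrsim\log(m/M)$. For the third row, this follows because one of $m/H$ and $H/M$ is at least $\sqrt{m/M}$.

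**Remark 2.** For $H\le M\le m$, the best speedup has order $M\log(e+m/M)$. A fixed message budget therefore places no ceiling on the speedup, but the return on further workers is only logarithmic.

For large problems we can identify the constant.

**Theorem 2.** *Fix $\alpha\le0.1$ and $0\le\beta<1\le\rho$. Let $m=\lceil k^\rho\rceil$ and $M=\lceil k^\beta\rceil$. In the model of §2.1, as $k\to\infty$ and $\delta/\sigma\to0$,*

$$T^*\sim2\Big(\sqrt{\rho-\beta}-\sqrt{\rho-1}\Big)^2\,\frac{\sigma^2}{\delta^2}\log k .$$

The case $\beta=0$ is that of a single message. The constant has the same shape as the detection boundary of the maximum test for sparse normal mixtures (Donoho and Jin 2004). The theorem says that neither adaptive sampling nor feedback from the master improves on it.

For the last result, the master may stop at a random time.

**Theorem 3.** *Let $\Delta_0>\delta$ and $\alpha\le0.1$.*

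*(a) Let $A\ge1$ and $m\ge L$. Let $\mu$ be a configuration in which two alternatives tie for the best, and let all replication times equal one. Suppose that, whenever either of the two means is raised by some $\Delta\in(\delta,\Delta_0]$, a procedure selects the raised alternative by time $AL\sigma^2/(m\Delta^2)$ with probability at least $1-\alpha$. Then its expected number of messages under $\mu$ is at least*

$$c(A)\,m\log(\Delta_0/\delta),$$

*where $c(A)>0$ depends only on $A$.*

*(b) Let $k=2$ and $J=\lceil\log_2(\Delta_0/\delta)\rceil$. If $\Delta_0^2\le L\sigma^2/m$ and $J+1\le1/\alpha$, then a valid procedure meets these deadlines, with an absolute constant $A$, using at most $m(J+1)$ messages.*

Part (b) is the familiar doubling scheme (Hillel et al. 2013), included to show that (a) has the right order. From now on we rescale so that $\sigma=1$.

## 3. The Ordered Reporting Procedure

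Suppose that each worker in a group holds a score. Let it wait for a time in $(0,1)$ that is a fixed, strictly decreasing function of that score. The scores then arrive in decreasing order, and the remaining workers stay silent once enough have arrived. The $q$ highest scores thus cost $q$ messages and at most one unit of time.

In this section, sample sizes are fixed before each stage begins, every stage uses fresh replications, and the schedule allows a full unit of time for each replication. Replication times therefore cause no bias.

### 3.1. Estimating a Mean from Extreme Reports

Extreme normal order statistics are highly concentrated (see Boucheron and Thomas 2012). We need the following version of this fact.

**Lemma 1 (Normal Order Statistics).** *Let $Z_{(q)}$ be the $q$th largest of $n$ independent standard normal variables, where $1\le q\le(n+1)/2$. Define $z$ by $\bar\Phi(z)=q/(n+1)$. There is an absolute constant $C_0$ such that, for every $y>0$ and $h=C_0\sqrt{g(y,\log(en/q))}$,*

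$$\mathbb P\{|Z_{(q)}-z|>h\}\le4e^{-qy},\qquad n\bar\Phi(z+h)\le2qe^{-y}.$$

**Proof.** Let $\theta=\log(\Phi/\bar\Phi)$ and $\theta_0=\theta(z)=\log((n+1-q)/q)\ge0$. The variable $\Phi(Z_{(q)})$ has a beta distribution. Hence $\theta(Z_{(q)})$ is distributed as $\log(G_{n+1-q}/G_q)$, where the $G$'s are independent gamma variables with the indicated shapes. Chernoff's bound gives

$$\mathbb P\{|\log(G_b/b)|>v\}\le2e^{-b(e^{-v}-1+v)}\le2e^{-bv^2/(2+v)}.$$

For $v=y+\sqrt{2y}$ we have $v^2/(2+v)\ge y$. Both shapes are at least $q$, so with $a=2v$,

$$\mathbb P\{|\theta(Z_{(q)})-\theta_0|>a\}\le4e^{-qy}.$$

The usual normal tail bounds give $\theta'(t)\gtrsim1+|t|$ and $|\theta(t)|\lesssim(1+|t|)^2$. Thus $\theta'\gtrsim\sqrt{1+|\theta|}$, and

$$|\theta^{-1}(\theta_0\pm a)-z|\lesssim\int_{\theta_0-a}^{\theta_0+a}\frac{dt}{\sqrt{1+|t|}}\lesssim\frac a{\sqrt{1+\theta_0+a}}.$$

For the last step, if $a\le(1+\theta_0)/2$, then $1+|t|\ge(1+\theta_0)/2$ on the interval. Otherwise, bound the integral by $4\sqrt a$.

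Now $a^2\le16y(1+y)$, $a\ge y$, and $1+\theta_0\ge\frac12\log(en/q)$. So for a suitable $C_0$, the interval $[z-h,z+h]$ contains both points $\theta^{-1}(\theta_0\pm a)$. This proves the first claim. It also gives $\bar\Phi(z+h)\le e^{-\theta_0-y}\le2qe^{-y}/n$. ∎

Fix an accuracy $\varepsilon$. In a *heat* with parameters $(n,q,y)$ for alternative $i$, each of $n$ workers takes

$$t=\big\lceil C_0^2\,g(y,\log(en/q))/\varepsilon^2\big\rceil$$

replications. A worker's *score* is its sample mean minus $z/\sqrt t$. The *estimate* is the $q$th highest score. By Lemma 1,

$$\mathbb P\{|\text{estimate}-\mu_i|>\varepsilon\}\le4e^{-qy},\qquad \mathbb E\,\#\{\text{scores}>\mu_i+\varepsilon\}\le2qe^{-y}.\tag{2}$$

In a *mirrored heat*, we add $z/\sqrt t$ and use the $q$th lowest score. Then (2) holds with the scores below $\mu_i-\varepsilon$ being counted.

### 3.2. Selecting from a Public List

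**Lemma 2 (Sieve).** *Suppose that a list of $K$ alternatives is known to all workers. Let $Kn\le m$, $1\le q\le(n+1)/2$, $x\ge1$ and $\varepsilon\le1$. There is a procedure $\mathrm{Sieve}(n,q,x)$ that, with probability at least $1-e^{-x}$, returns an alternative within $\varepsilon$ of the best on the list. It sends at most $2Kq$ messages, and none if $K=1$. Its time is*

$$\lesssim\varepsilon^{-2}g(x/q,\log(en/q))+\log K.$$

*A single worker can obtain the same guarantee with $\lesssim Kx/\varepsilon^2$ replications and no messages.*

**Proof.** Round $j=0,1,\dots$ starts with $K_j=\lceil K/32^j\rceil$ alternatives and is held only if $K_j\ge2$. Each alternative gets a heat with

$$n_j=8^j(n+1)-1,\qquad q_j=8^jq,\qquad y_j=\frac{7x}{4^jq},\qquad \varepsilon_j=\frac\varepsilon8\Big(\frac34\Big)^j,$$

and its $q_j$ highest scores are reported. The $K_{j+1}=\lceil K_j/32\rceil$ alternatives with the highest estimates are kept.

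In any round that is held, $K_j\le2K/32^j$. For $j\ge1$, the round therefore uses at most $4Kn/4^j\le m$ workers and $2Kq/4^j$ messages. Including round 0, there are at most $2Kq$ messages.

Since $n_j/q_j\ge n/q$, (1) shows that round $j$ takes time $\lesssim1+(4/9)^j\varepsilon^{-2}g(x/q,\log(en/q))$. Summing gives the time bound. For the last claim of the lemma, take $n=q=1$ and let one worker play all the roles.

Let $\eta_j=4\exp(-7\cdot2^jx)$. By (2) and Markov's inequality, the following two statements hold except with probability $33\eta_j$. The best current alternative is underestimated by at most $\varepsilon_j$. Fewer than $K_j/32$ alternatives are overestimated by more than $\varepsilon_j$. When both hold, some alternative that is kept is within $2\varepsilon_j$ of the current best. Finally, $\sum_j2\varepsilon_j\le\varepsilon$ and $\sum_j33\eta_j\le133e^{-7x}\le e^{-x}$. ∎

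### 3.3. The Procedure and Its Validity

If messages are plentiful, we run the sieve once. Otherwise, a cheap pilot proposes a winner and estimates its mean. After that, workers speak only to object to the proposal. The validity of the procedure does not depend on the pilot being right.

**Procedure 1 (Ordered Reporting Procedure).**

*Step 0. Setup.* Let $\varepsilon=\delta/11$, $x=\log(16/\alpha)$, $B=\lfloor M/100\rfloor$, and

$$K=\min\{k,m\},\qquad n=\lfloor m/K\rfloor,\qquad r=\min\{\lceil L\rceil,\lceil n/2\rceil\},\qquad R=Kr/B.$$

All heats and sieves below have accuracy $\varepsilon$.

*Step 1. Local Selection.* If $k\le m$, every alternative is a *contender* and gets a team of $n$ workers. If $k>m$, divide the alternatives as evenly as possible among the workers. Each worker then forms its own team and silently chooses one contender by the last part of Lemma 2. Every later message names its contender. If the full list of contenders is needed, it is made public with $K$ messages.

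*Step 2. Ample Budget.* If $R\le1$, let $q=\min\{\lfloor B/K\rfloor,\lceil n/2\rceil\}$. Run $\mathrm{Sieve}(n,q,x)$ on all contenders, select its winner, and stop.

*Step 3. Pilot.* Let $\Lambda=1+2\log R$. Every team runs an $(n,1,\Lambda)$ heat, but only the $B$ highest scores over all teams are reported. Run $\mathrm{Sieve}(n,1,\Lambda)$ on the reported contenders, and call its winner $\hat\imath$. Run one more $(n,1,\Lambda)$ heat for $\hat\imath$, and report its estimate $v$.

*Step 4. Objections.* Every team runs an $(n,r,\max\{\Lambda,x/r\})$ heat. A worker objects if its score exceeds $v+5\varepsilon$, with at most $r$ objections sent per team. Flag each contender whose team sends $r$ objections.

Then run a mirrored heat for $\hat\imath$ with the same parameters. A worker objects if its score is below $v-2\varepsilon$, again with at most $r$ objections. If there are $r$ of them, flag all contenders.

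*Step 5. Selection.* Run $\mathrm{Sieve}(n,r,x)$ on $\hat\imath$ together with the flagged contenders, and select its winner.

**Proof of the upper bound in Theorem 1.** Let $\mu^\circ$ be the largest mean of a contender.

*Validity.* After Step 1, $\mu^\circ\ge\max_i\mu_i-\varepsilon$ except with probability $\alpha/16$. The last sieve fails with probability at most $\alpha/16$. This settles the case $R\le1$.

If $R>1$, consider two estimates in Step 4: that of a fixed best contender, and the mirrored estimate of $\hat\imath$. By (2), each is accurate to within $\varepsilon$ except with probability $\alpha/4$. Suppose that none of these four failures occurs, which has probability at least $1-\alpha$.

If the best contender is flagged, it enters the last sieve. If it is not flagged, then $\mu^\circ\le v+6\varepsilon$ and $\mu_{\hat\imath}\ge v-3\varepsilon$. In both cases the selected mean is at least $\mu^\circ-10\varepsilon\ge\max_i\mu_i-\delta$.

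*Messages.* If $R\le1$, there are at most $K+2Kq\le3B$ messages. Now let $R>1$. The pilot sends at most $4B$ messages. Say that it *succeeds* if $\mu_{\hat\imath}\ge v-\varepsilon$ and $\mu^\circ\le v+4\varepsilon$.

In the pilot's first heat, the best contender has a score of at least $\mu^\circ-\varepsilon$ except with probability $4e^{-\Lambda}$. Contenders with means below $\mu^\circ-2\varepsilon$ produce $B$ or more scores that high with probability at most $2Ke^{-\Lambda}/B$. Outside these two events, some reported contender is within $2\varepsilon$ of $\mu^\circ$.

The sieve and the final heat of the pilot fail with total probability at most $5e^{-\Lambda}$. Since $e^{-\Lambda}\le R^{-2}$ and $K/B\le R$, the pilot succeeds except with probability $11/R$.

Given a successful pilot, (2) bounds the expected number of objections of each kind by $2Kre^{-\Lambda}\le2B$. By Markov's inequality, the mirrored heat flags everyone with probability at most $2/R$. If it does not, and $F$ contenders are flagged, Step 5 sends at most $4Fr$ messages. This is at most four times the number of objections of the first kind.

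In every case, Steps 4 and 5 send at most $5Kr=5RB$ messages. The expected total is therefore at most

$$4B+(2+2+8)B+\frac{13}R\cdot5RB=81B\le M.$$

*Time.* Put $y_B=\log(1+H/B)$ and $\ell_B=\log(e+m/B)$. Since $M/200\le B\le M$, (1) gives $g(y_B,\ell_B)\lesssim\tau$. Also $x\le3L$ and $L/n\le2H/m$. Step 1 takes time $\lesssim H/(m\delta^2)$. It remains to show that each value of $g$ used in the later steps is $\lesssim\tau$.

In Step 2, if $q=\lceil n/2\rceil$, then $g(x/q,\cdot)\le x/q\lesssim H/m$. Otherwise $K=k$, $q=\lfloor B/k\rfloor$ and $r=\lceil L\rceil$, so that $B\ge H$. Then $x/q\lesssim H/B\lesssim y_B$ and $\log(en/q)\gtrsim\ell_B$, as required.

In Steps 3–5 we have $1<R\le2H/B$, so $\Lambda\lesssim y_B$. From $m/B\le2(n/r)R$ we get $\ell_B\le\log(en/r)+\Lambda$. Hence, for $q\in\{1,r\}$,

$$g(\Lambda,\log(en/q))\le2g(\Lambda,\ell_B)\lesssim\tau.$$

The only other value is $g(x/r,\log(en/r))$. If $r=\lceil L\rceil$, then $x/r\le3\Lambda$ and the last display applies. If $r=\lceil n/2\rceil$, the value is $\lesssim H/m$. ∎

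## 4. The Lower Bound

Let all replication times equal one. Fix a configuration $\mu$, a shift $d>0$, and a time window $(T_0,T_1]$ with $T_0\ge0$. Let $\mathbb P$ be the law of the run under $\mu$, and let $\mathbb P_j$ be its law when $\mu_j$ is raised by $d$. All expectations are under $\mathbb P$.

The *transcript* $\Pi$ consists of the procedure's own randomization and all messages up to $T_1$, with their times and senders. Let $I_j$ be the Kullback–Leibler divergence $\mathrm{KL}(\mathbb P^\Pi\,\|\,\mathbb P_j^\Pi)$.

Suppose that an event determined by $\Pi$ has probability at most $1/2$ under $\mathbb P$ and at least $1-\alpha$ under $\mathbb P_j$. The data processing inequality then gives

$$I_j\ge\tfrac12\log\frac1{4\alpha}\ge\frac L6.\tag{3}$$

### 4.1. The Information in Messages and Silence

Put $s=d^2T_1$ and $\psi(t)=t-1-\log t$. The function $\psi$ is convex and satisfies

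$$(\sqrt t-1)^2\le\psi(t)\le(t-1)^2/t.\tag{4}$$

Suppose that worker $w$ completes $N_{wj}$ replications of alternative $j$ in the window. Let $W_{wj}$ be $d$ times the sum of their deviations from $\mu_j$. Define

$$Q_{wj}=\exp\big(W_{wj}-d^2N_{wj}/2\big),\qquad D_w=\sum_{j=1}^k\psi(Q_{wj}).$$

Thus $Q_{wj}$ is the likelihood ratio of the worker's new data. Let $S_w$ be the event that $w$ sends a message in the window. When the index $w$ is omitted, it is chosen uniformly at random, independently of the run.

**Lemma 3 (Reduction to the Workers That Speak).** *For every procedure, $\sum_jI_j\le ms/2$, and*

$$\sum_{j=1}^kI_j\le\frac{md^2T_0}2+m\Big\{2s\,\mathbb P(S)+(4+12s)\,\mathbb E[D;S]\Big\}.\tag{5}$$

**Proof.** Each replication of alternative $j$ contributes $d^2/2$ to the divergence between $\mathbb P$ and $\mathbb P_j$ for the full data. Revealing all outputs therefore gives the first bound.

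For (5), reveal only the outputs completed by $T_0$. By the chain rule, this contributes at most $md^2T_0/2$ to the sum over $j$. We condition on these outputs and on all randomization, and we average over them at the end. Let $\omega_w$ be the table of worker $w$'s future outputs for all alternatives. These tables are independent.

The tables remain independent given $\Pi$. To see this, suppose that they are independent given the first several messages. Each worker's next planned message and sending time are functions of its own table and those messages. Learning that $w$ sends a certain message at time $t$ conditions $\omega_w$ on the value of its own plan. It conditions each other table on the event that its owner's plan comes later. This preserves the product form, and so does learning that nobody sends again. The claim follows by induction.

Given $\Pi$, the ratio $Q_{wj}$ depends only on $\omega_w$. The likelihood ratio of the transcript is therefore $\prod_w\bar Q_{wj}$, where $\bar Q_{wj}=\mathbb E[Q_{wj}\mid\Pi]$. Since $\mathbb E\bar Q_{wj}=1$, the remaining divergence is

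$$-\sum_w\mathbb E\log\bar Q_{wj}=\sum_w\mathbb E\,\psi(\bar Q_{wj}).$$

Fix $w$. By Jensen's inequality, its term can only grow if we condition on more information. We condition on all the other tables, on whether $S_w$ occurs, and, when it does, on $\omega_w$. This information determines $\Pi$, because the transcript is a function of the other tables as long as $w$ is silent.

For the rest of the proof, hold the other tables fixed. Worker $w$ then follows an ordinary adaptive sampling rule with at most $T_1$ observations, so $\mathbb EQ_{wj}=1$. Write $\pi=\mathbb P(S_w)$ and $\pi_j=\mathbb E[Q_{wj};S_w]$. The enlarged term equals $a_j+b_j$, where

$$a_j=\mathbb E[\psi(Q_{wj});S_w],\qquad b_j=(1-\pi)\,\psi\Big(\frac{1-\pi_j}{1-\pi}\Big),$$

and $b_j=0$ if $\pi=1$. The term $b_j$ is the contribution of silence. Another use of Jensen's inequality gives

$$\sum_j(a_j+b_j)\le\sum_j\mathbb E\,\psi(Q_{wj})=\frac{d^2}2\sum_j\mathbb EN_{wj}\le\frac s2.\tag{6}$$

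If $\pi>1/4$, this is at most $2s\pi$. If $\pi=0$, all the terms vanish.

Now let $0<\pi\le1/4$. Jensen's inequality and (4) give $a_j\ge(\sqrt{\pi_j}-\sqrt\pi)^2$. If $\pi_j>1/2$, then $a_j\ge1/24$, and (6) yields $b_j\le s/2\le12sa_j$. If $\pi_j\le1/2$, then by (4),

$$b_j\le\frac{(\pi_j-\pi)^2}{1-\pi_j}\le2\big(\sqrt{\pi_j}+\sqrt\pi\big)^2a_j\le3a_j.$$

In all cases, $\sum_j(a_j+b_j)\le2s\pi+(4+12s)\sum_ja_j$. Averaging over everything held fixed and summing over $w$ proves (5). ∎

### 4.2. The Information Held by a Rare Speaker

A worker may switch among alternatives in search of striking evidence and speak only when it finds some. The next lemma limits what it can gain, uniformly in $k$. Its first step is a discrete version of a dimension-free martingale bound (see Kallenberg and Sztencel 1991).

**Lemma 4 (Information Inequality).** *Suppose that the expected number of workers that speak in the window is at most $mp$, where $0<p\le1$. Let $u=\sqrt{s\log(e/p)}+s$. Then, for an absolute constant $C_1$,*

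$$\sum_{j=1}^kI_j\le\frac{md^2T_0}2+C_1\,mp\,u^2e^{5u}.$$

**Proof.** Fix a worker and the other workers' tables. Let $W^{(i)}\in\mathbb R^k$ be the vector $(W_{wj})_j$ computed from its first $i$ observations in the window. Each step either adds an independent $N(0,d^2)$ variable to one predictably chosen coordinate or, after the last observation, does nothing. For $\xi\sim N(0,d^2)$ and $a>0$,

$$\mathbb E\exp\frac{(t+\xi)^2}{2(a+d^2)}=\sqrt{\frac{a+d^2}a}\,\exp\frac{t^2}{2a}.$$

It follows that

$$(s+id^2)^{-1/2}\exp\frac{\|W^{(i)}\|^2}{2(s+id^2)}$$

is a supermartingale, where $\|\cdot\|$ is the Euclidean norm. Taking $i=\lfloor T_1\rfloor$ and writing $V=\|W\|/\sqrt s$, we obtain

$$\mathbb E\,e^{V^2/4}\le\sqrt2.\tag{7}$$

Let $U=\|(\log Q_j)_j\|$ and $Q^*=\max\{1,Q_1,\dots,Q_k\}$. Since $\psi(e^t)\le\frac12t^2\max\{1,e^t\}$,

$$U\le\sqrt s\,V+\frac s2,\qquad D\le\tfrac12U^2Q^*\le\tfrac12U^2e^U.\tag{8}$$

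Using extra randomization, enlarge $S$ to an event of probability exactly $p$. This can only increase the right side of (5). Let $X=\max\{0,V-2\sqrt{\log(e/p)}\}$. By (7) and Markov's inequality, $\mathbb P\{X>t\mid S\}\le e^{-t^2/4}$ for $t\ge0$.

We have $U\le2u+\sqrt sX$, $s\le\min\{u,u^2\}$ and $\sqrt sX\le2s+X^2/8$. Therefore

$$\mathbb E[D\mid S]\le u^2e^{4u}\,\mathbb E\big[(4+X^2)e^{X^2/8}\mid S\big]\lesssim u^2e^{4u}.$$

Substitute this in (5), and use $s\le u^2$ and $4+12s\le12e^u$. ∎

**Proof of the lower bound in Theorem 1.** Consider a valid procedure with deadline $T$. Take $\mu=0$, $d=2\delta$, $T_0=0$ and $T_1=T$, so that $s=4\delta^2T$. Under $\mathbb P_j$, only alternative $j$ is good. Under $\mathbb P$, at least $k-1$ alternatives are each selected with probability at most $1/2$. By (3),

$$\sum_jI_j\ge H/12.\tag{9}$$

The first bound of Lemma 3 now gives $s\ge H/(6m)$.

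Let $y=\log(1+H/M)$ and $\ell=\log(e+m/M)$. If $M\ge m$, then $g(y,\ell)\le y\le H/m$, and we are done. Otherwise, apply Lemma 4 with $p=M/m$. It gives $H/M\le12C_1u^2e^{5u}$. Hence $y\lesssim\min\{u,u^2\}$, and so $y(1+y)\lesssim u^2$.

Since $\log(e/p)\le2\ell$, we have $u\le\sqrt{2s\ell}+s$. If $s\le2\ell$, then $u^2\le8s\ell$, and $g(y,\ell)\le y(1+y)/\ell\lesssim s$. If $s>2\ell$, then $u\le2s$, and $g(y,\ell)\le y\lesssim s$. In both cases $\tau\lesssim s=4\delta^2T$. ∎

**Remark 3.** The proof allows every worker to hear every message. The bound therefore also holds for trees and peer-to-peer networks, with $M$ counting all messages sent by workers.

## 5. The Exact Constant and Fully Sequential Procedures

### 5.1. The Exact Constant

**Proof of Theorem 2.** Put $a=\sqrt{2(\rho-\beta)}$ and $b=\sqrt{2(\rho-1)}$. We must show that $\delta^2T^*/\log k\to(a-b)^2$. Fix $\eta\in(0,1)$.

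*Upper bound.* Give each alternative $\lfloor m/k\rfloor$ workers. Each takes

$$t=\Big\lceil\frac{(a-b+2\eta)^2\log k}{(1-\eta)^2\delta^2}\Big\rceil$$

replications, and the $B=\max\{1,\lfloor M/3\rfloor\}$ highest sample means are reported. Run $\mathrm{Sieve}(1,1,\log(2/\alpha))$ with accuracy $\eta\delta$ on the reported alternatives. At most $M$ messages are sent, and the time is $t+o(\delta^{-2}\log k)$.

With probability tending to one, some worker on the best alternative has a standardized error of at least $(b-\eta)\sqrt{\log k}$. To match that worker, a worker on an alternative with gap above $(1-\eta)\delta$ needs a standardized error above $(a+\eta)\sqrt{\log k}$. The expected number of such errors is at most $mk^{-(a+\eta)^2/2}=o(B)$.

Thus, with probability tending to one, some reported alternative has gap at most $(1-\eta)\delta$. The procedure is valid for large $k$, and letting $\eta\to0$ gives the upper bound.

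*Lower bound.* Take $\mu=0$, $d=(1+\eta)\delta$ and $T_0=0$. Suppose that, for infinitely many $k$, a valid procedure within the message budget has $d^2T\le\kappa\log k$, where $0<\sqrt\kappa<a-b$. Choose $T_1$ so that $s=\kappa\log k$. Inequality (9) still holds.

Let $\gamma=a/\sqrt\kappa>1$. Let $\tilde Q_j=\exp(\gamma W_j-\gamma^2d^2N_j/2)$ be the likelihood ratio for the shift $\gamma d$. Then $Q_j^\gamma\le e^{\gamma(\gamma-1)s/2}\tilde Q_j$. By (4), $t\le2+2\psi(t)$ for all $t>0$. As in (6), $\sum_j\mathbb E\psi(\tilde Q_j)\le\gamma^2s/2$. Hence

$$\mathbb E(Q^*)^\gamma\le(2+\gamma^2s)\,e^{\gamma(\gamma-1)s/2}.$$

We have $\mathbb P(S)\le p=M/m=k^{-a^2/2+o(1)}$. For fixed $0<\zeta<1-1/\gamma$, (8) and Hölder's inequality give

$$\mathbb E[D;S]\le\big(\mathbb EU^{2/\zeta}\big)^\zeta\big(\mathbb E(Q^*)^\gamma\big)^{1/\gamma}p^{1-1/\gamma-\zeta}.$$

By (7) and (8), the first factor is $k^{o(1)}$. Moreover,

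$$\frac{(\gamma-1)\kappa}2-\frac{a^2}2\Big(1-\frac1\gamma\Big)=-\frac{(a-\sqrt\kappa)^2}2.$$

Therefore (5) and (9) imply

$$k\le k^{\beta+o(1)}+k^{\rho-(a-\sqrt\kappa)^2/2+\zeta a^2/2+o(1)}.$$

Since $(a-\sqrt\kappa)^2/2>b^2/2=\rho-1$, both exponents are below one when $\zeta$ is small. This is a contradiction. Letting $\kappa\uparrow(a-b)^2$ and $\eta\to0$ completes the proof. ∎

### 5.2. The Cost of Being Fully Sequential

**Proof of Theorem 3.** (a) Fix $\Delta\in(\delta,\Delta_0]$. Take $d=\Delta$, $T_1=AL/(m\Delta^2)$ and $T_0=T_1/(6A)$. Then $md^2T_0/2=L/12$ and $s=AL/m\le A$.

Under $\mu$, one of the two tied alternatives, say $j$, is selected by time $T_1$ with probability at most $1/2$. Thus $I_j\ge L/6$ by (3).

Suppose that at most $mp$ workers speak in $(T_0,T_1]$ in expectation, where $0<p\le1$. Write $\lambda=\log(e/p)$. In Lemma 4 we have $u^2\le2s(\lambda+A)$ and $u\le\sqrt{A\lambda}+A$. It follows that

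$$\frac1{24AC_1}\le p\,(\lambda+A)\exp\big(5\sqrt{A\lambda}+5A\big).$$

The right side tends to zero with $p$. So at least $c'(A)m$ workers speak in the window in expectation, for some $c'(A)>0$.

Apply this to each value $\Delta=\Delta_0(6A)^{-i/2}$, $i=0,1,\dots$, that exceeds $\delta$. The resulting windows are disjoint, and there are at least $2\log(\Delta_0/\delta)/\log(6A)$ of them. Summing over the windows proves (a).

(b) For $i=0,\dots,J$, let $\Delta_i=2^{-i}\Delta_0$. At stage $i$, every worker brings its sample size for each alternative up to $t_i=\lceil192L/(m\Delta_i^2)\rceil$ and reports its sums. The master selects the leader as soon as the pooled difference exceeds $\Delta_i/4$ in absolute value, or when $i=J$.

The pooled difference is within $\Delta_i/4$ of its mean at every stage, except with probability $2(J+1)\alpha^3\le\alpha$. Suppose that this holds and that the true gap $\Delta$ exceeds $\delta$. The selection is then correct, and it occurs no later than the first stage with $\Delta_i\le\Delta$.

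If $\Delta\le\Delta_0$, that stage has $\Delta_i>\Delta/2$ and ends by time $2t_i\le1538L/(m\Delta^2)$. If $\Delta\le\delta$, both alternatives are good. ∎

## 6. Conclusions and Future Work

For normal alternatives in the model of §2.1, we have determined how a limit on the master's messages limits parallel selection, up to absolute constants and an additive $O(\log k)$. For small $\delta$, when there are somewhat fewer workers than alternatives, linear speedup needs almost no messages. When there are at least $k\log(1/\alpha)$ workers, it needs a constant fraction of them to speak. Under the conditions of Theorem 3, adapting to an unknown gap needs a constant fraction to speak on every time scale.

The lower bounds apply to any system with weaker communication and to any class of outputs that contains the normal distributions considered here. The procedure is more dependent on the model: it uses normal tails, a known variance, exact timers and instant broadcasts. Its constants have not been tuned, and we have not tested it numerically.

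It remains to learn how much of the gain from silence survives network latency, unknown variances and worker failures. Failures appear to be the hardest of these, because a failed worker is also silent.

## References

Bar-Yossef Z, Jayram TS, Kumar R, Sivakumar D (2004) An information statistics approach to data stream and communication complexity. *J. Comput. System Sci.* 68(4):702–732.

Blum RS, Sadler BM (2008) Energy efficient signal detection in sensor networks using ordered transmissions. *IEEE Trans. Signal Processing* 56(7):3229–3235.

Boucheron S, Thomas M (2012) Concentration inequalities for order statistics. *Electronic Comm. Probab.* 17(51):1–12.

Braverman M, Garg A, Ma T, Nguyen HL, Woodruff DP (2016) Communication lower bounds for statistical estimation problems via a distributed data processing inequality. *Proc. 48th ACM Sympos. Theory Comput.*

Donoho D, Jin J (2004) Higher criticism for detecting sparse heterogeneous mixtures. *Ann. Statist.* 32(3):962–994.

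Even-Dar E, Mannor S, Mansour Y (2006) Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. *J. Machine Learn. Res.* 7:1079–1105.

Hassidim A, Kupfer R, Singer Y (2020) An optimal elimination algorithm for learning a best arm. arXiv:2006.11647.

Hillel E, Karnin Z, Koren T, Lempel R, Somekh O (2013) Distributed exploration in multi-armed bandits. *Adv. Neural Inform. Processing Systems* 26.

Kallenberg O, Sztencel R (1991) Some dimension-free features of vector-valued martingales. *Probab. Theory Related Fields* 88:215–247.

Karamched B, Stickler M, Ott W, Lindner B, Kilpatrick ZP, Josić K (2020) Heterogeneity improves speed and accuracy in social networks. *Phys. Rev. Lett.* 125:218302.

Karnin Z (2016) Verification based solution for structured MAB problems. *Adv. Neural Inform. Processing Systems* 29.

Karpov N, Zhang Q (2023) Communication-efficient collaborative best arm identification. *Proc. 37th AAAI Conf. Artificial Intelligence.*

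Kaufmann E, Cappé O, Garivier A (2016) On the complexity of best-arm identification in multi-armed bandit models. *J. Machine Learn. Res.* 17(1):1–42.

Luo J, Hong LJ, Nelson BL, Wu Y (2015) Fully sequential procedures for large-scale ranking-and-selection problems in parallel computing environments. *Oper. Res.* 63(5):1177–1194.

Mannor S, Tsitsiklis JN (2004) The sample complexity of exploration in the multi-armed bandit problem. *J. Machine Learn. Res.* 5:623–648.

Ni EC, Ciocan DF, Henderson SG, Hunter SR (2017) Efficient ranking and selection in parallel computing environments. *Oper. Res.* 65(3):821–836.

Pei L, Nelson BL, Hunter SR (2024) Parallel adaptive survivor selection. *Oper. Res.* 72(1):336–354.

Rago C, Willett P, Bar-Shalom Y (1996) Censoring sensors: A low-communication-rate scheme for distributed detection. *IEEE Trans. Aerospace Electronic Systems* 32(2):554–568.

Shamir O (2014) Fundamental limits of online and distributed algorithms for statistical learning and estimation. *Adv. Neural Inform. Processing Systems* 27.

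Tao C, Zhang Q, Zhou Y (2019) Collaborative learning with limited interaction: Tight bounds for distributed exploration in multi-armed bandits. *Proc. 60th IEEE Sympos. Foundations Comput. Sci.*

Thananjeyan B, Kandasamy K, Stoica I, Jordan MI, Goldberg K, Gonzalez JE (2021) PAC best arm identification under a deadline. arXiv:2106.03221.

Zhong Y, Hong LJ (2022) Knockout-tournament procedures for large-scale ranking and selection in parallel computing environments. *Oper. Res.* 70(1):432–453.
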